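# Gaussian Imagination Determines Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** An information ratio computed under Gaussian beliefs bounds regret in a world where those beliefs are correct. We show that it also determines what is achievable when they are not. Fix any action set and any linear feedback, and let the contexts be affine images of an unknown $d$-dimensional parameter, chosen in advance. Let $\Gamma_*$ be the smallest variance-based information ratio that an agent can guarantee under Gaussian beliefs. Whenever $\Gamma_*$ is finite, the minimax regret at all large horizons $T$ is within universal constant factors of $\sqrt{\Gamma_*\,d\,T\ln T}$. This holds for Bernoulli, Gaussian and general sub-Gaussian observations. The upper bound comes from a reduction that applies to any Gaussian agent. It reproduces the agent's information-theoretic regret bound in the real environment, up to a universal factor, with no optimism assumption and no divergence penalty.

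## 1 Introduction

Gauss justified least squares twice. In 1809 he derived it from normally distributed errors. In the 1820s he dropped that hypothesis and showed that the same calculation is optimal among linear unbiased estimators. Bandit learning has many results of the first kind, in which an agent designed for Gaussian distributions does well when they are correct. This paper proves a result of the second kind.

Our starting point is the work of Liu, Devraj, Van Roy and Xu (2022) on *Gaussian imagination*, the practice of acting as if the prior and the likelihood were Gaussian. They ask whether an agent with a small information ratio (Russo and Van Roy, 2016, 2018) in an imaginary Gaussian bandit does well in a real Bernoulli bandit. Their bound adds a divergence between the real and imaginary priors to the Gaussian bound. It also assumes that the imaginary posterior is optimistic, which they verify for independent Beta priors. They leave open whether the resulting loss is intrinsic to Gaussian imagination. The difficulty is real when actions share parameters: linear Thompson sampling with a mismatched prior or noise level can incur linear regret for a time exponential in the dimension (Hamidi and Bayati, 2020).

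We first show that the loss can be reduced to a universal factor by changing how observations reach the agent. We keep several Gaussian posteriors, built from disjoint data, and show the agent the mean of one with the covariance of the next. For *any* Gaussian agent with diffuse beliefs, the real regret is then at most a constant times the Gaussian bound. Correlations across actions are arbitrary.

Our main result is that, in a large family of problems, no algorithm does better. Fix an arbitrary structure of actions and feedback, and let contexts enter through affine maps. The minimax regret then has order

$$\sqrt{\Gamma_*\,d\,T\ln T},$$

where $\Gamma_*$ is defined by a one-step problem about Gaussian vectors. The constants do not depend on the structure, the dimension or the horizon. Thus both factors in the information-theoretic bound, the ratio $\Gamma_*$ and the total information $d\ln T$, are necessary simultaneously for every structure, even when observations are binary. As applications, we find the minimax rates for contextual bandits on $\ell_p$ balls and with feedback graphs.

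Earlier general characterizations are coarser. Information ratios over all priors bound minimax regret (Lattimore and György, 2021) and determine its exponent in finite-action partial monitoring (Lattimore, 2022). The decision-estimation coefficient gives upper and lower bounds for much more general model classes (Foster et al., 2021, 2023). Those bounds are separated by an estimation complexity, which here has order $d\ln T$. Kirschner, Lattimore and Krause (2020) classify finite linear partial monitoring games by the exponent of $T$, with constants that depend on the game. Li, Wang and Zhou (2019) determine the rate for one structure, bandit feedback on finitely many arms, up to iterated logarithms. We know of no earlier characterization that covers every structure up to universal constants.

Our proofs build on several earlier ideas. Splitting data into layers to recover independence is due to Auer (2002) and Chu et al. (2011). Li, Wang and Zhou (2019) exploit the geometric growth of the layers, and obtain a factor $\sqrt{\ln T}$ in their lower bound from contexts at many scales. Wagenmaker, Katz-Samuels and Jamieson (2021) plan each stage using Gaussian widths and the previous stage's estimates. Closest to our upper bound is staged Gaussian sampling (arXiv:2612.40460), which attains $O(d\sqrt T)$ regret in linear bandits by charging the next estimation error to a Gaussian potential. From Liu et al. (2022) we take the observation that imaginary information gain does not depend on the values observed. It is what allows us to replace an agent's posterior mean without disturbing its information budget.

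## 2 Bandit Environments

Throughout, $Z$ denotes a standard Gaussian vector of the appropriate dimension. Action sets are compact metric spaces, quantities indexed by actions are continuous in the action, and selections are measurable.

### 2.1 Formulation

An environment has an unknown parameter $\theta\in\mathbb R^d$. At each timestep $t=1,\dots,T$, the learner sees a *context* $(c_{t,a},\phi_{t,a},M_{t,a})_{a\in\mathcal A}$ and selects an action $A_t$. Put

$$f_{t,a}(x)=c_{t,a}+\phi_{t,a}^\top x,\qquad V_t(x)=\max_a f_{t,a}(x).$$

The learner earns mean reward $f_{t,A_t}(\theta)$ and observes the vector $Y_t=M_{t,A_t}\theta+W_t$. Given the past and $A_t=a$, the noise $W_t$ has a law $Q_{t,a}$. The contexts and noise laws are fixed before the interaction and may depend on $\theta$. The regret is

$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\big(V_t(\theta)-f_{t,A_t}(\theta)\big).$$

We call a noise law *$s$-dominated* if $\mathbb EF(W)\le\mathbb EF(sZ)$ for every convex $F$. By symmetrization and Jensen's inequality, a centered variable confined to an interval of length $\lambda$ is $\lambda\sqrt{\pi/2}$-dominated. The property passes to vectors with independent coordinates. More generally, suppose $W$ is centered and $\mathbb P(|u^\top W|>x)\le2e^{-x^2/2}$ for all unit vectors $u$ and all $x\ge0$. Then $W$ is $s$-dominated for a universal $s$ (van Handel, 2025, Theorem 1.1).

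### 2.2 Minimax Regret

A *structure* assigns to each action a reward vector $z_a\in\mathbb R^m$ and a feedback matrix $N_a$ with $m$ columns. Bandit feedback is the case $N_a=z_a^\top$. Other choices give semi-bandit feedback, pairwise comparisons, side observations and linear partial monitoring.

A context for the structure is a pair $(b,X)\in\mathbb R^m\times\mathbb R^{m\times d}$. Action $a$ has mean reward $z_a^\top(b+X\theta)$ and produces an observation with mean $N_a(b+X\theta)$. After the known vector $N_ab$ is subtracted, this fits Section 2.1 with $\phi_a=X^\top z_a$ and $M_a=N_aX$. The context is *admissible* if $\|X^\top z_a\|\le1$ and $\|N_aX\|_{\rm op}\le1$ for all $a$.

Let $\mathcal R^*(T)$ be the infimum over learners of the supremum of $\mathcal R(T)$ over $\|\theta\|\le1$ and admissible context sequences. Our results hold under each of three observation models:

- **Gaussian:** the noise is standard Gaussian.
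- **Bernoulli:** the coordinates of an observation are independent and take values $\pm1$. The supremum is over instances whose mean observations have coordinates in $[-1,1]$.
- **Sub-Gaussian:** the supremum also ranges over all $3$-dominated noise laws.

The third model contains the first two.

### 2.3 Information Ratio

Suppose an agent believes that the $m$-dimensional vector underlying rewards and observations is distributed as $b+XZ$. Define

$$\Delta_a=\max_{a'}z_{a'}^\top b-z_a^\top b,\qquad \psi=\mathbb E\max_a\big(z_a^\top XZ-\Delta_a\big),\qquad v_a=\|N_aX\|_F^2 .$$

Here $\psi\ge0$ is the imagined value of perfect information, and $\psi+\Delta_a$ is the imagined regret of action $a$. The total variance $v_a$ of the mean observation measures how informative $a$ is. The *Gaussian information ratio of the structure* is

$$\Gamma_*=\sup_{b\in\mathbb R^m,\;X\in\mathbb R^{m\times d}}\Gamma(b,X),\qquad \Gamma(b,X)=\min_\pi\frac{(\psi+\mathbb E_\pi\Delta_a)^2}{\mathbb E_\pi v_a}.$$

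The minimum is over action distributions, with $0/0=0$ and $x/0=\infty$ for $x>0$. Playing a minimizer is variance-based information-directed sampling (Russo and Van Roy, 2018).

One inequality will be used repeatedly. If $\Gamma$ is finite and $0<\Gamma\le\Gamma(b,X)$, then $\psi>0$ and

$$\Gamma v_a\le4\psi(\psi+\Delta_a)\quad\text{for all }a. \tag{1}$$

To see this, play $a$ with probability $\psi/(\psi+\Delta_a)$, and otherwise play an action with zero gap. The numerator of the ratio is at most $4\psi^2$, and the denominator is at least $\psi v_a/(\psi+\Delta_a)$.

## 3 Gaussian Imagination

### 3.1 Formulation

We return to the general setting of Section 2.1. In the imaginary environment, the parameter is $\tilde\theta\sim\mathcal N(0,\Sigma_0)$ with $\Sigma_0\succ0$, and the noise is $\mathcal N(0,\sigma^2I)$. A nonzero prior mean can be absorbed by translating $\theta$.

A *Gaussian agent* maps the current context and a belief $\mathcal N(\mu,\Sigma)$ to an action distribution $\pi$. Define

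$$\psi_t(\mu,\Sigma)=\mathbb EV_t(\mu+\Sigma^{1/2}Z)-V_t(\mu),\qquad r=\psi_t(\mu,\Sigma)+\mathbb E_\pi\big[V_t(\mu)-f_{t,a}(\mu)\big].$$

We call $r$ the *imaginary regret*.

A *learning target* is a vector $\chi=H\tilde\theta+\xi$, where $H$ is a matrix and $\xi$ is an independent, possibly degenerate, Gaussian vector. Let $i_t(a,\Sigma)$ be the mutual information between $\chi$ and the imaginary observation from action $a$ when $\tilde\theta\sim\mathcal N(\mu,\Sigma)$. It does not depend on $\mu$.

The agent has *information ratio at most $\Gamma$ with tolerance $\epsilon$* if

$$(r-\epsilon)_+^2\le\Gamma\,\mathbb E_\pi\, i_t(a,\Sigma) \tag{2}$$

for every $t$, every $\mu$, and every $\Sigma$ that Gaussian updating can produce from $\Sigma_0$. This is the Gaussian information ratio of Liu et al. (2022), required at every mean.

### 3.2 The Cascade

The cascade has layers $1,\dots,L$ and assigns each timestep $t$ to one layer $\tau_t$. Each layer keeps the imaginary posterior computed from its own observations:

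$$(\Sigma_t^\ell)^{-1}=\Sigma_0^{-1}+\sigma^{-2}\!\!\sum_{i<t:\,\tau_i=\ell}\!\!M_{i,A_i}^\top M_{i,A_i},\qquad \mu_t^\ell=\sigma^{-2}\,\Sigma_t^\ell\!\!\sum_{i<t:\,\tau_i=\ell}\!\!M_{i,A_i}^\top Y_i .$$

Set $\mu_t^0=0$. At timestep $t$, the cascade proceeds as follows.

1. Let $\tau_t$ be the least $\ell\in\{1,\dots,L-1\}$ with $\psi_t(\mu_t^{\ell-1},\Sigma_t^\ell)>2^{-\ell}$. If there is none, let $\tau_t=L$.
2. Show the agent the belief $\mathcal N(\mu_t^{\tau_t-1},\Sigma_t^{\tau_t})$, and draw $A_t$ from the distribution it returns.
3. Add the observation to layer $\tau_t$ only.

We write $r_t$ for the imaginary regret in step 2. The values observed by a layer never affect which actions that layer takes, so adaptive sampling cannot bias its estimate.

### 3.3 Main Theorems

**Assumption 1 (Diffuseness).** The noise laws are $(\sigma/100)$-dominated, and $\theta^\top\Sigma_0^{-1}\theta\le100^{-2}$. Rewards are normalized so that $|\phi_{t,a}^\top\theta|\le1$ for all $t$ and $a$.

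Let $\mathcal I$ be an upper bound on the mutual information between $\chi$ and the $T$ imaginary observations, over all fixed action sequences. One valid choice is $\mathbb I(\chi;\tilde\theta)$.

**Theorem 1.** *Suppose Assumption 1 holds and the agent satisfies (2). Let $u=\max\{\sqrt{\Gamma\mathcal I/T},\,2\epsilon\}>0$, and let $L$ be the least positive integer with $2^{-L}\le u$. Then the cascade satisfies*

$$\mathcal R(T)\le105\max\big\{\sqrt{\Gamma\,\mathcal I\,T},\;2\epsilon T\big\}.$$

Up to the constant, this is the bound the agent would have if its imagination were true. It holds for each $\theta$, and hence under every real prior supported on parameters that satisfy Assumption 1. The imaginary noise level needs to exceed the real one only by a constant factor, whatever the dimension.

The next theorem is our main result.

**Theorem 2.** *For every structure, every $d\ge1$, and each of the three observation models,*

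$$\mathcal R^*(T)\le4\cdot10^4\sqrt{\Gamma_*\,d\,T\ln(1+T)}\quad\text{for all }T,$$

*and*

$$\liminf_{T\to\infty}\frac{\mathcal R^*(T)}{\sqrt{d\,T\ln T}}\ge\frac{\sqrt{\Gamma_*}}{200}.$$

*The value $\Gamma_*=\infty$ is allowed. When $0<\Gamma_*<\infty$, the upper bound is attained by the cascade with variance-based information-directed sampling.*

We have not optimized the constants. Theorem 4 below gives an explicit horizon beyond which the lower bound applies.

## 4 Examples

Theorem 2 reduces minimax regret to a calculation with Gaussian vectors. We write $\asymp$ for equality up to universal factors, and use two tools.

The first is Thompson sampling. Let $A$ maximize $z_a^\top(b+XZ)$, and let $\pi$ be its law. Then

$$\psi+\mathbb E_\pi\Delta_a=\mathbb E[z_A^\top XZ]\le\sqrt{d\;\mathbb E_\pi\|X^\top z_a\|^2}. \tag{3}$$

Hence $\Gamma_*\le d$ whenever $z_a^\top$ is a row of $N_a$ for every $a$. The second tool, proved in Appendix A, supplies hard beliefs.

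**Lemma 1.** *Let $\mathcal K$ be a compact subset of the Euclidean unit ball of $\mathbb R^m$, with $w=\mathbb E\max_{z\in\mathcal K}z^\top Z>0$. There is an $X\in\mathbb R^{m\times d}$ such that*

$$\Big(\mathbb E\max_{z\in\mathcal K}z^\top XZ\Big)^2\ge\tfrac18\min\{d,w^2\}\,\max_{z\in\mathcal K}\|X^\top z\|^2>0.$$

### 4.1 Norm Balls

**Corollary 1.** *Consider bandit feedback on the unit ball of $\ell_p^m$, where $1/p+1/q=1$ and $2\le q\le\ln m$. For all large $T$,*

$$\mathcal R^*(T)\asymp\sqrt{\min\{d,\;q\,m^{2/q}\}\;d\,T\ln T}.$$

Counting dimensions would give $\min\{d,m\}$ in place of the first factor, which can be polynomially larger.

*Proof.* Fix $(b,X)$, and let $s$ be the largest row norm of $X$, attained in row $i$. Gaussian hypercontractivity gives $(\mathbb E|x+yZ|^q)^{2/q}\le x^2+(q-1)y^2$ for scalars $x,y$. By the inequalities of Jensen and Minkowski,

$$(\|b\|_q+\psi)^2=(\mathbb E\|b+XZ\|_q)^2\le\|b\|_q^2+(q-1)m^{2/q}s^2.$$

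The action $e_i$ has $v_{e_i}=s^2$ and $\Delta_{e_i}\le2\|b\|_q$. Thus (1) gives $\Gamma_*\le4(q-1)m^{2/q}$, while (3) gives $\Gamma_*\le d$.

For the lower bound, take $b=0$ and apply Lemma 1 to the ball, for which $w=\mathbb E\|Z\|_q$. Form at least $m/(2e^q)$ disjoint blocks of $\lfloor e^q\rfloor$ coordinates. The expected largest magnitude in a block has order $\sqrt q$. Jensen's inequality then shows that $w$ is at least a constant times $\sqrt q\,m^{1/q}$. ∎

### 4.2 Feedback Graphs

Let the actions be the $m\ge2$ vertices of an undirected graph with independence number $\alpha$. Let $z_a=e_a$, and let $N_a$ select the coordinates of $a$ and its neighbors.

**Corollary 2.** *For every such graph and all large $T$,*

$$\mathcal R^*(T)\asymp\sqrt{\min\{d,\;\ln(e\alpha)\}\;d\,T\ln T}.$$

The graph with no edges is the case studied by Li, Wang and Zhou (2019).

*Proof.* Let $s_a$ be the norm of row $a$ of $X$. Under Thompson sampling, let $p_a$ be the probability of playing $a$, and let $q_a\ge p_a$ be the probability of observing it. Sums below omit actions with $p_a=0$.

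A standard Gaussian variable has conditional mean at most $\sqrt{2\ln(1/p)}$ on an event of probability $p$. So the imagined regret is at most $\sum_as_ap_a\sqrt{2\ln(e/p_a)}$, while $\mathbb E_\pi v_a\ge\sum_aq_as_a^2$. We apply Cauchy–Schwarz, the monotonicity of $x\ln(e/x)$ on $(0,1]$, and Jensen's inequality, in that order:

$$\Gamma(b,X)\le2\sum_a\frac{p_a^2}{q_a}\ln\frac e{p_a}\le2\sum_ap_a\ln\frac e{q_a}\le2\ln\Big(e\sum_a\frac{p_a}{q_a}\Big)\le2\ln(e\alpha). \tag{4}$$

The last step is the inequality $\sum_ap_a/q_a\le\alpha$ (Mannor and Shamir, 2011). Again (3) gives $\Gamma_*\le d$.

For the lower bound, first suppose $\alpha\ge2$, and let $J$ be a maximum independent set. Apply Lemma 1 to $\{e_a:a\in J\}$, for which $w^2\asymp\ln\alpha$, and set the rows of $X$ outside $J$ to zero. Let $\psi_0=\mathbb E\max_{a\in J}(XZ)_a$ and $s=\max_as_a$. Put $b_a=0$ on $J$ and $b_a=-\alpha\psi_0$ elsewhere.

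A distribution with mass $x$ outside $J$ has imagined regret at least $\psi_0(1+\alpha x)$, and has $\mathbb E_\pi v_a\le s^2(1+\alpha x)$. Hence $\Gamma_*\ge\psi_0^2/s^2\ge\min\{d,w^2\}/8$. If $\alpha=1$, taking $b=0$ and a single nonzero row gives $\Gamma_*\ge1/(2\pi)$. ∎

### 4.3 Bernoulli Bandits with Correlated Arms

Theorem 1 also applies to the fixed Bernoulli bandit of Liu et al. (2022). Write the mean rewards as $\frac12+\theta_a$. Suppose $\theta^\top C^{-1}\theta\le S^2$, where $S\ge2$ and $C\succ0$ has diagonal entries at most one. Take $\sigma=100S$, $\Sigma_0=\sigma^2C$ and $\chi=\tilde\theta$.

Then $i_t(a,\Sigma)=\frac12\ln(1+\Sigma_{aa}/\sigma^2)\ge\Sigma_{aa}/(3\sigma^2)$. By the calculation in (4), Thompson sampling satisfies (2) with $\epsilon=0$ and $\Gamma=6\sigma^2\ln(e|\mathcal A|)$. So does the agent that minimizes the ratio in (2). In the cascade, each has regret $O(S\sqrt{\mathcal I\,T\ln(e|\mathcal A|)})$ for every correlation pattern $C$.

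## 5 Proof of Theorem 1

We prove a slightly more general statement, which also yields the upper bound in Theorem 2.

**Theorem 3.** *Suppose Assumption 1 holds. Let $u=\max\{\sqrt{B/T},2\epsilon\}>0$, and let $L$ be the least positive integer with $2^{-L}\le u$. If*

$$\mathbb E\sum_{t:\,\tau_t=\ell}(r_t-\epsilon)_+^2\le B\quad\text{for every layer }\ell, \tag{5}$$

*then $\mathcal R(T)\le105\,uT$.*

To deduce Theorem 1, fix a layer and a realization of its timesteps and actions. Gaussian posterior covariances do not depend on the observed values. By the chain rule, $\sum_{t:\tau_t=\ell}i_t(A_t,\Sigma_t^\ell)$ therefore equals the information about $\chi$ in the imaginary observations of this fixed design. That information is at most $\mathcal I$. Taking expectations in (2) gives (5) with $B=\Gamma\mathcal I$.

The proof of Theorem 3 has three steps. We split real regret into imaginary regret and an estimation error. We then show that this error shrinks from layer to layer. Finally, we sum over layers.

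### 5.1 Decomposing the Regret

Fix $t$ and omit it from the notation. We measure errors by the second difference

$$D_x(e)=V(x+e)+V(x-e)-2V(x).$$

As a function of $e$, it is nonnegative, even and convex. Moreover,

$$\mathbb ED_\mu(\Sigma^{1/2}Z)=2\psi(\mu,\Sigma). \tag{6}$$

The next lemma moves the base point between the unknown $\theta$ and an estimate $y$.

**Lemma 2.** *Let $y=\theta+e'$. For every action $a$ and every vector $e$,*

$$V(\theta)-f_a(\theta)\le2\big(V(y)-f_a(y)\big)+D_\theta(2e'), \tag{7}$$

$$D_\theta(2e)\le\tfrac14D_y(8e)+\tfrac14D_\theta(2e'). \tag{8}$$

*Proof.* Subtracting the same affine function from every $f_a$ changes neither inequality. We may therefore assume that $V\ge0$ and $V(\theta)=0$. Since $f_a$ is affine,

$$-f_a(\theta)=f_a(\theta+2e')-2f_a(y)\le V(\theta+2e')+2\big(V(y)-f_a(y)\big).$$

Together with $V(\theta+2e')\le D_\theta(2e')$, this proves (7).

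For (8), apply convexity to the identity $\theta\pm2e=\frac14(y\pm8e)+\frac18(\theta-2e')+\frac58\theta$. Adding the two resulting inequalities gives

$$D_\theta(2e)\le\tfrac14\big(D_y(8e)+2V(y)\big)+\tfrac14V(\theta-2e').$$

Finally, $2V(y)\le V(\theta+2e')$ by convexity. ∎

Define the error of layer $\ell$ as $\eta_t^\ell=D_\theta\big(2(\mu_t^\ell-\theta)\big)$, computed with $V_t$. By (7),

$$\mathcal R(T)\le2\,\mathbb E\sum_tr_t+\mathbb E\sum_t\eta_t^{\tau_t-1}. \tag{9}$$

### 5.2 Bounding the Error of a Layer

The test in step 1 of the cascade controls a first moment, and we will need a fourth. The following lemma, proved in Appendix A, provides it at the price of a constant rescaling.

**Lemma 3.** *If $F\ge0$ is convex and $G$ is a centered Gaussian vector, then $\|F(G/5)\|_{L^4}\le3\,\mathbb EF(G)$.*

**Lemma 4.** *For all $t$ and all $0\le\ell<L$, we have $\big\|\eta_t^\ell\,\mathbf 1\{\tau_t>\ell\}\big\|_{L^4}\le4\cdot2^{-\ell}$.*

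*Proof.* We realize the interaction using independent uniform variables $U_i^j$, for $1\le i\le T$ and $0\le j\le L$. The action at timestep $i$ is generated from $U_i^0$, and the noise from $U_i^{\tau_i}$. This gives the correct law.

For $\ell\ge1$, let $\mathcal G_\ell$ be generated by all $U_i^j$ with $j<\ell$. Induction on $\ell$, and then on time, shows that $\mathcal G_\ell$ determines the means of layers below $\ell$. It also determines the timesteps, actions and covariances of layers up to $\ell$. Indeed, contexts are fixed in advance, and the test and action at layer $\ell$ use only $\mu^{\ell-1}$, $\Sigma^\ell$ and $U^0$. Consequently, given $\mathcal G_\ell$, the design of layer $\ell$ is fixed and its noise vectors are independent with laws $Q_{i,A_i}$.

Condition on $\mathcal G_\ell$. Put $\Sigma=\Sigma_t^\ell$ and $\delta=1/100$, and let $G\sim\mathcal N(0,\Sigma)$. The estimation error is

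$$e=\mu_t^\ell-\theta=h+\nu,\qquad h=-\Sigma\Sigma_0^{-1}\theta,\qquad \nu=\sigma^{-2}\,\Sigma\!\!\sum_{i<t:\,\tau_i=\ell}\!\!M_{i,A_i}^\top W_i.$$

Let $F$ be even and convex. We use the fact that $\mathbb EF$ increases with the covariance of a centered Gaussian argument.

For the noise term, replace the $W_i$ one at a time by independent copies of $\delta\sigma Z$. The resulting covariance is at most $\delta^2\Sigma$, because $\sigma^{-2}\sum M^\top M\preceq\Sigma^{-1}$. Hence $\mathbb EF(20\nu)\le\mathbb EF(G/5)$.

For the bias term, $\Sigma\preceq\Sigma_0$ gives $h^\top\Sigma^{-1}h\le\theta^\top\Sigma_0^{-1}\theta\le\delta^2$, so $hh^\top\preceq\delta^2\Sigma$. A scalar $Z$ has $\mathbb E|Z|\ge2/3$. Evenness and Jensen's inequality then give $F(\frac{40}3h)\le\mathbb EF(20Zh)\le\mathbb EF(G/5)$.

Since $8e=\frac35\cdot\frac{40}3h+\frac25\cdot20\nu$, we obtain

$$\mathbb E[F(8e)\mid\mathcal G_\ell]\le\mathbb EF(G/5).$$

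Take $F=D_y^4$ with $y=\mu_t^{\ell-1}$. The event $\{\tau_t>\ell\}$ belongs to $\mathcal G_\ell$, and on it $\psi_t(y,\Sigma)\le2^{-\ell}$. Lemma 3 and (6) therefore give

$$\big\|D_y(8e)\,\mathbf 1\{\tau_t>\ell\}\big\|_{L^4}\le6\cdot2^{-\ell}.$$

Let $x_\ell$ denote the norm in the statement of the lemma. By (8), $x_\ell\le\frac32\,2^{-\ell}+\frac14x_{\ell-1}$. Also $x_0\le4\max_a|\phi_{t,a}^\top\theta|\le4$. Induction gives $x_\ell\le4\cdot2^{-\ell}$. ∎

### 5.3 Summing over Layers

Let $n_\ell$ be the expected number of timesteps assigned to layer $\ell$. If $\tau_t=\ell<L$, then $r_t>2^{-\ell}>u\ge2\epsilon$, and so $r_t^2\le4(r_t-\epsilon)^2$. Since $B\le u^2T$, condition (5) gives

$$n_\ell\le4T(2^\ell u)^2,\qquad \mathbb E\sum_{t:\,\tau_t=\ell}r_t\le4uT\,(2^\ell u)\qquad(\ell<L).$$

In the last layer, Cauchy–Schwarz bounds the expected imaginary regret by $\epsilon T+\sqrt{BT}\le\frac32uT$. Since $\sum_{\ell<L}2^\ell u\le2$, the first term of (9) is at most $19\,uT$.

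For the second term, Hölder's inequality and Lemma 4 give

$$\mathbb E\sum_{t:\,\tau_t=\ell}\eta_t^{\ell-1}\le8\cdot2^{-\ell}\,T^{1/4}n_\ell^{3/4}.$$

For $\ell=L$, this is at most $8uT$. For $\ell<L$, it is at most $16\sqrt2\,uT(2^\ell u)^{1/2}$, and these terms sum to at most $16\sqrt2\,uT/(1-2^{-1/2})<78\,uT$. The total is at most $105\,uT$. This proves Theorem 3, and with it Theorem 1. ∎

## 6 Proof of Theorem 2

### 6.1 The Upper Bound

We may assume $\Gamma_*<\infty$. Take $\sigma=300$ and $\Sigma_0=\sigma^2I$, so that Assumption 1 holds. In context $(b,X)$, the belief $\mathcal N(\mu,\Sigma)$ corresponds to the pair $(b+X\mu,X\Sigma^{1/2})$ of Section 2.3. Information-directed sampling therefore satisfies

$$r^2\le\Gamma_*\,\mathbb E_\pi\operatorname{tr}(M_a\Sigma M_a^\top).$$

By admissibility, $S=M_a\Sigma M_a^\top/\sigma^2$ satisfies $0\preceq S\preceq I$. Hence $\operatorname{tr}S\le\ln\det(I+S)/\ln2$. Within a layer, these log determinants telescope to

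$$\ln\det\Big(I+\sum M^\top M\Big)\le d\ln(1+T).$$

Thus (5) holds with $\epsilon=0$ and $B=\Gamma_*\sigma^2d\ln(1+T)/\ln2$, and Theorem 3 gives the stated bound. If $\Gamma_*=0$, every $B>0$ works, so $\mathcal R^*(T)=0$.

### 6.2 Constructing Hard Contexts

The lower bound follows from the next theorem by letting $\Gamma$ increase to $\Gamma_*$.

**Theorem 4.** *Let $\Gamma$ be finite with $0<\Gamma\le\Gamma(b,X)$. Choose $\kappa\ge1$ such that $\Delta_a$, $\|N_ab\|$, $\|X^\top z_a\|$ and $\|N_aX\|_{\rm op}$ are at most $\kappa\psi$ for every $a$. If $T\ge\max\{2,(500\,\kappa^4\Gamma d^3)^2\}$, then in both the Gaussian and the Bernoulli model,*

$$\mathcal R^*(T)\ge\tfrac1{200}\sqrt{\Gamma\,d\,T\ln T}.$$

We present the same hard belief at every timestep, rotated at random. The rotations force the learner to acquire information in proportion to $d$. We also magnify the remaining uncertainty about $\ln T$ times. The main obstacle is that a learner who gets ahead of this schedule might stay ahead at no cost, if optimal actions happen to be very informative. We first modify the belief to exclude this.

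**Regularizing the belief.** Let $\Psi(\lambda)=\mathbb E\max_a(\lambda z_a^\top XZ-\Delta_a)$. This function is convex and grows at most linearly, with $\Psi(0)=0$ and $\Psi(1)=\psi>0$. Choose $\lambda\ge1$ to maximize $\Psi(\lambda)/\lambda^2$, and replace $X$ by $\lambda X$.

This multiplies each $v_a$ by $\lambda^2$, and multiplies $\psi$ by at least $\lambda^2$. So inequality (1) and the bounds involving $\kappa$ remain valid. By maximality for $x\ge1$ and convexity for $x\le1$, the new function $\Psi$ satisfies

$$\Psi(x)\le\psi\max\{x,x^2\}\qquad(x\ge0). \tag{10}$$

Multiplying $b$ and $X$ by a common positive factor preserves (1), (10) and $\kappa$. We use this freedom to set $\psi$ as follows:

$$K=\big\lceil\log_4T^{1/4}\big\rceil,\qquad n=\lfloor T/K\rfloor,\qquad\psi^2=\frac{\Gamma d}{192\,n},\qquad\rho=\frac1{25\kappa d}.$$

We have $4^K\le4T^{1/4}$ and $K\le T^{1/4}$, so $n\ge T^{3/4}/2$. The hypothesis on $T$ then gives

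$$2^K\kappa\psi/\rho\le1/4. \tag{11}$$

**The random instance.** Let $\xi_1,\dots,\xi_K$ be independent standard Gaussian vectors in $\mathbb R^d$. Define

$$\zeta_K=\xi_K,\qquad\zeta_k=\tfrac{\sqrt3}2\,\xi_k+\tfrac12\,\zeta_{k+1}\quad(k<K),\qquad\theta=\rho\,\zeta_1.$$

Each $\zeta_k$ is standard Gaussian and independent of $\xi_1,\dots,\xi_{k-1}$. Moreover, $\theta=\theta_k+\rho2^{1-k}\zeta_k$, where $\theta_k$ is a function of $\xi_1,\dots,\xi_{k-1}$.

Divide the first $nK$ timesteps into $K$ phases of length $n$, and use the zero context afterwards. Let $O_t$ be independent, uniformly distributed orthogonal matrices. In phase $k$, present the context

$$X_t=\rho^{-1}2^{k-1}XO_t,\qquad b_t=b-X_t\theta_k.$$

It is admissible by (11), and

$$b_t+X_t\theta=b+XO_t\zeta_k.$$

All contexts are determined before the interaction begins.

In the Bernoulli model, the nominal means may leave $[-1,1]$. For now, we give an observation coordinate with nominal mean $x$ the actual mean $h(x)$. Here $h$ is smooth, equals the identity on $[-\frac14,\frac14]$, and satisfies $|h|\le\frac12$ and $|h'|\le1$. Section 6.4 removes this modification. The Fisher information of a coordinate about $x$ is $h'(x)^2/(1-h(x)^2)\le4/3$. In the Gaussian model it equals one.

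### 6.3 Bounding the Bayesian Regret

Fix any learner and a timestep $t$ in phase $k$. Expectations now include the random instance. Let $\mathcal F_t$ be generated by $\xi_1,\dots,\xi_{k-1}$, the learner's random seed, and the rotations and observations before time $t$. Then $A_t$ is determined by $\mathcal F_t$ and $O_t$. Define

$$m_t=\mathbb E[\zeta_k\mid\mathcal F_t],\qquad g_t=\mathbb E[z_{A_t}^\top XO_t\zeta_k].$$

Since $O_t\zeta_k$ is standard Gaussian, the expected regret at time $t$ is

$$R_t=\psi+\mathbb E\Delta_{A_t}-g_t.$$

We establish three inequalities.

**Information costs regret.** The definition of $\Psi$ and (10) give $2g_t-\mathbb E\Delta_{A_t}\le\Psi(2)\le4\psi$. Hence $\mathbb E\Delta_{A_t}\le2R_t+2\psi$, and (1) yields

$$\mathbb Ev_{A_t}\le\frac{4\psi}\Gamma\,(3\psi+2R_t). \tag{12}$$

This would hold even for a learner who knew $\theta$.

**Low regret requires knowledge.** Since $O_t$ is independent of $(\mathcal F_t,\zeta_k)$, we have $g_t=\mathbb E[z_{A_t}^\top XO_tm_t]$. Given $\mathcal F_t$, the vector $O_tm_t$ is uniform on a sphere of radius $\|m_t\|$. The length and direction of $Z$ are independent, so Jensen's inequality gives

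$$g_t-\mathbb E\Delta_{A_t}\le\mathbb E\max_a\big(z_a^\top XO_tm_t-\Delta_a\big)\le\mathbb E\,\Psi\!\left(\frac{\|m_t\|}{\mathbb E\|Z\|}\right).$$

Now use (10), the bound $\max\{x,x^2\}\le\frac14+x^2$, and $(\mathbb E\|Z\|)^2\ge d/2$. We obtain

$$R_t\ge\psi\Big(\frac34-\frac2d\,\mathbb E\|m_t\|^2\Big). \tag{13}$$

**Knowledge requires information.** We use the integration by parts behind the van Trees inequality. Condition on $\xi_1,\dots,\xi_{k-1}$, the seed and the past rotations. Let $\mathcal L(\zeta)$ be the likelihood of the past observations when $\zeta_k=\zeta$, and let $\gamma$ be standard Gaussian measure. Since $\int\zeta\,\mathcal L\,d\gamma=\int\nabla\mathcal L\,d\gamma$,

$$m_t=\mathbb E[\nabla\ln\mathcal L(\zeta_k)\mid\mathcal F_t].$$

The score $\nabla\ln\mathcal L(\zeta_k)$ is a sum of martingale differences, one for each $i<t$. If timestep $i$ lies in phase $k(i)$, its nominal mean observation is affine in $\zeta_k$, with linear part $2^{k(i)-k}N_{A_i}XO_i$. The coordinates of that observation are conditionally independent, each with Fisher information at most $4/3$. By Jensen's inequality and the orthogonality of martingale differences,

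$$\mathbb E\|m_t\|^2\le\frac43\sum_{i<t}4^{k(i)-k}\,\mathbb Ev_{A_i}. \tag{14}$$

**Combining the inequalities.** Let $\bar R$ and $\bar v$ be the averages of $R_t$ and $\mathbb Ev_{A_t}$ over $t\le nK$. For a fixed $i$, the weights $4^{k(i)-k(t)}$ sum over $t>i$ to at most $4n/3$. By (14), the average of $\mathbb E\|m_t\|^2$ is therefore at most $2n\bar v$. Averaging (13), and then applying (12), gives

$$\bar R\ge\frac34\psi-\frac{4n\psi}d\,\bar v\ge\frac34\psi-\frac{16n\psi^2}{\Gamma d}(3\psi+2\bar R)=\frac\psi2-\frac{\bar R}6.$$

Hence $\bar R\ge3\psi/7$.

### 6.4 Passing to a Fixed Instance

Let $E$ be the event that $\|\zeta_k\|\le2^{k-1}/\rho$ for every $k$. On $E$ we have $\|\theta\|\le1$. By (11), every nominal mean observation on $E$ has norm at most $\kappa\psi(1+2^{K-1}/\rho)\le1/4$. Thus $h$ has no effect there, and the instance is a valid one.

Markov's inequality gives $\mathbb P(E^c)\le\frac43\rho^2d$. The regret of one timestep is at most $\kappa\psi(1+2\|\zeta_k\|)$, which has $L^2$ norm at most $3\kappa\psi\sqrt d$. By Cauchy–Schwarz, the event $E^c$ contributes at most $2\sqrt3\,\kappa\rho d\,\psi<\psi/7$ per timestep.

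Some realization of $(\xi,O)$ in $E$ therefore has regret at least $\frac27nK\psi$. Using $nK\ge T/2$ and $K\ge\ln T/(4\ln4)$, we conclude that

$$\frac27\,nK\psi\ge\frac27\sqrt{\frac{\Gamma dTK}{384}}\ge\frac1{200}\sqrt{\Gamma\,d\,T\ln T}.$$

This proves Theorem 4 and completes the proof of Theorem 2. ∎

The offsets $b_t$ used on $E$ tend to zero as $T$ grows. Absorbing them into one extra coordinate of $\theta$ gives the same asymptotic lower bound for purely linear contexts in dimension $d+1$.

## 7 Conclusion

Any agent with a bounded Gaussian information ratio and diffuse beliefs can be run so that its Bayesian guarantee holds, up to a universal factor, in the real environment. For every action and feedback structure with affine contexts and finite $\Gamma_*$, information-directed sampling run in this way attains the minimax rate up to universal constants. In this sense Gaussian imagination loses nothing beyond a constant, even when observations are Bernoulli.

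The results have four limits. The agent acts inside the cascade, rather than on the pooled history. Contexts must be fixed in advance; see Jin (2026) for adaptively chosen action sets. The lower bound uses changing contexts, so it does not characterize each individual fixed action set. Finally, when $\Gamma_*=\infty$ we show that regret grows faster than $\sqrt{T\ln T}$, but we do not determine its rate.

## Appendix A: Gaussian Lemmas

### A.1 Proof of Lemma 1

Draw $X$ with independent standard Gaussian entries. Averaged over $X$, the quantity $\mathbb E\max_zz^\top XZ$ equals $w\,\mathbb E\|Z\|\ge w\sqrt{d/2}$.

For $z,z'\in\mathcal K$ and unit vectors $y,y'\in\mathbb R^d$,

$$\|zy^\top-z'y'^\top\|_F^2=\|z-z'\|^2+(z^\top z')\|y-y'\|^2\le\|z-z'\|^2+\|y-y'\|^2.$$

The Sudakov–Fernique inequality states that a centered Gaussian process with smaller increment variances has a smaller expected maximum. It gives Chevet's bound $\mathbb E\max_z\|X^\top z\|\le w+\sqrt d$.

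Since $\max_z\|X^\top z\|>0$ almost surely, some $X$ satisfies

$$\frac{\mathbb E\max_zz^\top XZ}{\max_z\|X^\top z\|}\ge\frac{w\sqrt{d/2}}{w+\sqrt d}\ge\frac{\min\{w,\sqrt d\}}{\sqrt8}.\qquad∎$$

### A.2 Proof of Lemma 3

We use the dilation inequality of Landau and Shepp (1970), and include its short derivation. After composing $F$ with a linear map, we may take $G$ to have the standard Gaussian law $\gamma$. We may also assume that $w=\mathbb EF(G)$ is positive and finite. Let $\Phi$ be the standard normal distribution function.

For $x>2$, the closed convex set $C=\{F\le xw\}$ has $\gamma(C)\ge1-1/x=\Phi(z)$ for some $z>0$. It contains the centered ball of radius $z$, since otherwise it would lie in a half-space of measure less than $\Phi(z)$. Hence $5C=C+4C$ contains the $4z$-neighborhood of $C$.

The Gaussian isoperimetric inequality (Borell, 1975) states that the $r$-neighborhood of a set of measure at least $\Phi(z)$ has measure at least $\Phi(z+r)$. Thus $\gamma(5C)\ge\Phi(5z)$. The function $2(1-\Phi)$ is log-concave and equals one at zero, so

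$$\mathbb P\big(F(G/5)>xw\big)\le1-\Phi(5z)\le\tfrac12\big(2(1-\Phi(z))\big)^5=16x^{-5}.$$

Integrating this tail gives

$$\mathbb EF(G/5)^4\le w^4\Big(16+\int_2^\infty64x^{-2}\,dx\Big)=48w^4\le(3w)^4.\qquad∎$$
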